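# THE LARGEST MARKOV ORDER THAT A SAMPLE PATH CAN REVEAL

Claude

*Autonomous unpublished manuscript*

From a long sample path of length $n$, the BIC estimator never reports a Markov order above $\log n$, the logarithm being to the base of the alphabet size. We ask how large an order can be found by any estimator. Consider rapidly mixing chains whose last lag matters appreciably and whose transition probabilities are at least $\gamma\ge0$. For these the answer is $(1+1/(6-3H))\log n$, where $H$ is the least Rényi entropy of order 4 of an admissible transition distribution. The constant increases from $7/6$ to $4/3$ as $\gamma$ increases. Below this threshold one estimator, not depending on $\gamma$, finds the order exactly. Above it, no estimator attains even a vanishing relative error. We also show that the Bayesian estimator fails beyond $\log n$ in the worst case, yet succeeds up to $2\log n$ on chains drawn from its own prior.

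## 1. Introduction.

Let $Q$ be the law of a stationary irreducible Markov chain $\{X_t\}$ of order $k=k(Q)$, with values in an alphabet $A$ of size $a\ge2$. We write $x_m^n$ for $x_m,\ldots,x_n$, and $\log$ for the logarithm to base $a$.

Csiszár and Shields [4] proved that the BIC estimator

$$\hat k_{\rm BIC}=\arg\min_j\Big(-\log P_{{\rm ML}(j)}(x_1^n)+\tfrac12a^j(a-1)\log n\Big)$$

is strongly consistent with no prior bound on the order. Here $P_{{\rm ML}(j)}$ is the maximum likelihood of order $j$. The penalty, however, imposes a bound of its own. Since $a^{-n}\le P_{{\rm ML}(0)}$ and $P_{{\rm ML}(j)}\le1$, for large $n$ every sample gives

$$\hat k_{\rm BIC}<\log n.\tag{1.1}$$

This looks like the natural limit, because beyond it there are more parameters than observations. But the inconsistency of the Bayesian estimator, also proved in [4], comes from orders at which no block is repeated, and for the uniform process these begin only near $2\log n$. Between the two scales a sample still contains many repeated blocks. We ask how far into this range the order can be determined.

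For a uniform answer, the last lag must matter and the path must explore the chain. The *gap* of $Q$ is $g(Q)=H_{k-1}-H_k$, where $H_j=H(X_{j+1}|X_1^j)$ in nats. The *mixing time* $\tau(Q)$ is the number of steps after which the chain of $k$-blocks is within $1/4$ of stationarity, in total variation, from every block of positive probability. For i.i.d. processes put $g=\tau=1$.

Let $w_n=\lceil\exp\sqrt{\ln n}\rceil$, which eventually exceeds every power of $\log n$. For $0\le\gamma<1/a$, let $\mathscr C_n(\gamma,\alpha)$ consist of the chains whose transition probabilities are all at least $\gamma$ and for which

$$k(Q)\le\alpha\log n,\qquad g(Q)\ge1/w_n,\qquad\tau(Q)\le w_n.$$

Define

$$s(\gamma)=(1-(a-1)\gamma)^4+(a-1)\gamma^4,\qquad \alpha(\gamma)=1+\frac1{6+\log s(\gamma)}.\tag{1.2}$$

Thus $\alpha(0)=7/6$, and $\alpha(\gamma)$ increases to $4/3$ as $\gamma\to1/a$. Our main result is that $\alpha(\gamma)\log n$ is the exact threshold.

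**THE IDENTIFICATION THEOREM.** *There is an estimator $\hat k$ such that, for every $0\le\gamma<1/a$ and $\alpha<\alpha(\gamma)$,*

$$\sup_{Q\in\mathscr C_n(\gamma,\alpha)}Q\big(\hat k(X_1^n)\ne k(Q)\big)$$

*tends to zero faster than any power of $n$.*

In particular, $\hat k$ is strongly consistent for each fixed irreducible aperiodic chain.

**THE CONVERSE THEOREM.** *Let $0\le\gamma<1/a$ and $\alpha>\alpha(\gamma)$. There is a $\delta>0$ with the following property. For any estimator $\tilde k$ and any $D_n=o(\log n)$, there are chains $Q_n\in\mathscr C_n(\gamma,\alpha)$, for $n$ large, with $g(Q_n)\ge\delta$ and $\tau(Q_n)\le\delta^{-1}\log n$, such that*

$$Q_n\big(|\tilde k(X_1^n)-k(Q_n)|\le D_n\big)\to0.$$

Formula (1.2) can be explained as follows. Write $k=\log n+d$, and view a context as a prefix that is seen about once, followed by $d$ further symbols. In the worst case, a context tells nothing about the last lag until it has been seen four times. At least about $na^{-3d}$ informative contexts are seen that often. They can be hidden among about $ns(\gamma)^d$ uninformative ones, but not among more. The threshold is the point where the first number equals the square root of the second.

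The Bayesian estimator behaves quite differently. Let ${\rm KT}_j$ be the Krichevsky–Trofimov mixture [6] of order $j$, which has a uniform initial block and independent Dirichlet$(\frac12,\ldots,\frac12)$ transition distributions. As in [4], put

$$\hat k_{\rm KT}=\arg\max_jp_j{\rm KT}_j(x_1^n),$$

where $\{p_j\}$ is a positive probability distribution with $\log p_j=o(j)$.

**THE BAYESIAN THEOREM.**

(a) *If $k\to\infty$ and $k\le(2-\varepsilon)\log n$ for some fixed $\varepsilon>0$, then ${\rm KT}_k(\hat k_{\rm KT}(X_1^n)=k)\to1$.*

(b) *If $k-2\log n\to\infty$, then the total variation distance between ${\rm KT}_k$ and the uniform distribution on $A^n$ tends to zero.*

(c) *For every $0\le\gamma<1/a$ and $\alpha>1$, there are $Q_n\in\mathscr C_n(\gamma,\alpha)$ with $Q_n(\hat k_{\rm KT}(X_1^n)=k(Q_n))\to0$.*

Part (b) is implicit in [4]. It is included because it shows that no estimator improves on the constant 2 in (a).

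The closest earlier results are the following.

1. Consistency for a fixed chain is studied in [3], [4], [9], [11] and [14]. Bühlmann and Wyner [1] let the model grow with $n$, and Talata [13] finds the growth rate of order estimates for processes of infinite memory. Szpankowski and Vaccaro [12] ask how large an order can be identified and answer that it is at most about $\log n$. What they prove, in their Proposition 4, is a sharper form of (1.1). Our results show that this limit does not apply to all estimators.

2. Canonne, Diakonikolas, Kane and Stewart [2] showed that testing conditional independence of two bits, given a variable with $N$ values, takes on the order of $N^{6/7}$ independent samples at fixed separation. This is the origin of the constant $7/6$, and the case $\gamma=0$ of the identification theorem is essentially their result applied to a thinned path. We take three ideas from them: an unbiased statistic based on four observations (in the form used in [10]), the matching of three moments, and the use of frequent values as noise. The birthday paradox is also used to detect non-Markovianity in [15].

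The main new steps are a screening of contexts by the frequency of their *oldest* symbols and a random tree construction showing that this screening is optimal. Together they give the dependence on $\gamma$. The converse also requires stationary chains of many different orders, all with a gap bounded below, that produce indistinguishable samples.

The $\delta$ of the converse theorem depends on $\alpha$. We do not determine the threshold for a prescribed gap, or for slowly mixing chains.

The three theorems are proved in Sections 2, 3 and 4, respectively. Standard inequalities are collected in the Appendix. Throughout, $n$ is large, and $c$ and $C$ are positive constants that depend only on fixed parameters such as $a$, $\gamma$ and $\alpha$.

## 2. Proof of the identification theorem.

Write $w=w_n$, $m=\lfloor n/w^2\rfloor$ and $t_i=iw^2$. For a lag $1\le j\le w$, form the triples

$$U_i=X_{t_i-j},\qquad Z_i=X_{t_i-j+1}^{t_i-1},\qquad Y_i=X_{t_i},\qquad1\le i\le m.$$

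For a word $u$ of length less than $j$, let $N(u)$ be the number of $Z_i$ that begin with $u$. For each $z\in A^{j-1}$, divide the indices with $Z_i=z$, in increasing order, into $\lfloor N(z)/4\rfloor$ disjoint quadruples. With $e(x)$ the unit vector of $\mathbb R^A$ at $x$, give a quadruple $(i_1,i_2,i_3,i_4)$ the score

$$\tfrac14\big\langle e(U_{i_1})-e(U_{i_2}),\,e(U_{i_3})-e(U_{i_4})\big\rangle\,\big\langle e(Y_{i_1})-e(Y_{i_2}),\,e(Y_{i_3})-e(Y_{i_4})\big\rangle,$$

which lies in $[-1,1]$. Put

$$S_0=A^{j-1},\qquad S_\ell=\{z\in A^{j-1}:N(z_1^\ell)\le w\},\quad1\le\ell<j.$$

Let $R_\ell$ be the number, and $V_\ell$ the total score, of the quadruples belonging to words in $S_\ell$. Call lag $j$ *significant* if $V_\ell>w\sqrt{R_\ell}$ for some $\ell$. The estimate $\hat k$ is the largest significant lag, or 0 if there is none.

Fix $\gamma$ and $1\le\alpha<\alpha(\gamma)$, and let $Q\in\mathscr C_n(\gamma,\alpha)$ have order $k$. A probability is *negligible* if it tends to zero faster than any power of $n$, uniformly in $Q$. The theorem follows from two propositions.

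**PROPOSITION 1.** *The probability that some lag $j>k$ is significant is negligible.*

**PROPOSITION 2.** *If $k\ge1$, the probability that lag $k$ is not significant is negligible.*

### 2.1. *Proof of Proposition 1.*

After $q\tau$ steps a chain is within $2^{-q}$ of stationarity; see [7], Section 4.5. Hence, given $X_1^{t_{i-1}}$, the law of the window $X_{t_i-w}^{t_i}$ is within $2^{1-w}$ of its stationary law. Since $m2^{1-w}$ is negligible, we may assume in both propositions that the $m$ windows are independent.

Let $Q_z$ be the conditional law of $(U_i,Y_i)$ given $Z_i=z$. Let $Q_z'$ be the product of its marginals, and put $\Delta(z)=\|Q_z-Q_z'\|_2^2$. Words of probability zero are ignored. For two independent draws from $Q_z$,

$$E\big[(e(U_1)-e(U_2))\otimes(e(Y_1)-e(Y_2))\big]=2(Q_z-Q_z').$$

Therefore, given $Z_1,\ldots,Z_m$, the scores are independent, and those belonging to $z$ have mean $\Delta(z)\in[0,1]$. The conditional mean of $V_\ell$ is

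$$M_\ell=\sum_{z\in S_\ell}\lfloor N(z)/4\rfloor\Delta(z),$$

and (A.1) gives

$${\rm Prob}\big(|V_\ell-M_\ell|>w\sqrt{R_\ell}\big)\le2e^{-w^2/2}.\tag{2.1}$$

If $j>k$, then $\Delta\equiv0$. Summing (2.1) over $j$ and $\ell$ proves the proposition. □

### 2.2. *Proof of Proposition 2.*

Now $j=k$. By (2.1), it is enough to find an $\ell$ such that $M_\ell>2w\sqrt{R_\ell}$ except with negligible probability. The first lemma will bound $M_\ell$ from below, and the second will bound $R_\ell$ from above. Write $s=s(\gamma)$.

**LEMMA 1.** $g(Q)\le a^2\sum_zQ(z)\Delta(z)^{1/4}$.

PROOF. Since $\int_0^1(1+\ln t)^2\,dt=1$, the Cauchy–Schwarz inequality gives $|x\ln x-y\ln y|\le|x-y|^{1/2}$ on $[0,1]$. Hence $H(Q_z')-H(Q_z)\le a^2\Delta(z)^{1/4}$. The average of the left side over $z$ is $g(Q)$. □

**LEMMA 2.** *For every word $u$ and every $d\ge0$, $\ \sum_{v\in A^d}Q(uv)^4\le s^dQ(u)^4$.*

PROOF. The law $q$ of the symbol following $u$ is an average of transition distributions, so its entries are at least $\gamma$. On the simplex of such laws, the convex function $\sum_xq(x)^4$ is largest at a vertex, where it equals $s$. Now use induction on $d$. □

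Partition $A^{k-1}$ into $B_0=\{z:Q(z)>1/m\}$ and the sets

$$B_\ell=\{z:Q(z_1^\ell)\le1/m<Q(z_1^{\ell-1})\},\qquad1\le\ell<k.$$

Since $a^2k\le w$, Lemma 1 yields an $\ell$ with

$$\sum_{z\in B_\ell}Q(z)\Delta(z)^{1/4}\ge w^{-2}.\tag{2.2}$$

Suppose first that $\ell=0$. By (A.3) and Jensen's inequality,

$$EM_0\ge cm\sum_{z\in B_0}Q(z)\Delta(z)\ge cmw^{-8}.$$

Changing one $Z_i$ changes $M_0$ by at most 1. So, by (A.1), $M_0\ge cmw^{-8}-w\sqrt m$ except with negligible probability. This exceeds $2w\sqrt{R_0}$, because $R_0\le m$.

Now suppose that $\ell\ge1$, and put $d=k-1-\ell$. By (2.2), $w^{-2}\le Q(B_\ell)\le a^\ell/m$. Hence

$$a^d\le a^kw^2/m\le n^{\alpha-1+o(1)}.\tag{2.3}$$

Fewer than $m$ words of length $\ell-1$ have probability above $1/m$, so $|B_\ell|\le ma^{d+1}$. Let

$$F=\sum_{z\in B_\ell}\Delta(z)\mathbb 1(N(z)\ge4),\qquad G=\big|\{z:Q(z_1^\ell)\le2w/m,\ N(z)\ge4\}\big|.$$

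From (A.3), Hölder's inequality and (2.2),

$$EF\ge cm^4\sum_{z\in B_\ell}Q(z)^4\Delta(z)\ge cm^4w^{-8}|B_\ell|^{-3}\ge cmw^{-8}a^{-3d}.$$

From (A.3) and Lemma 2,

$$EG\le m^4s^d(2w/m)^3=8w^3ms^d.$$

Both final expressions are at least $n^c$, by (2.3) and the inequalities $\alpha<4/3$ and $s\ge a^{-3}$. Thus (A.2) shows that, except with negligible probability,

$$F\ge cmw^{-8}a^{-3d},\qquad G\le16w^3ms^d.\tag{2.4}$$

A word $u\in A^\ell$ with $Q(u)\le1/m$ has $N(u)>w$ with probability at most $1/w!$. A word with $Q(u)>2w/m$ has $N(u)\le w$ with probability at most $e^{-w/4}$. There are at most $n^2$ words, so all these events may be excluded. Then $B_\ell\subset S_\ell$, which gives $M_\ell\ge F$, and also $R_\ell\le wG$. By (2.3) and (2.4),

$$M_\ell^2/R_\ell\ge n^{1-o(1)}(a^6s)^{-d}\ge n^{1-(\alpha-1)(6+\log s)-o(1)}.$$

Since $\alpha<\alpha(\gamma)$, this exceeds $4w^2$. □

## 3. Proof of the converse theorem.

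Since $\alpha(\gamma)$ is continuous and the classes decrease in $\gamma$, we may assume $\gamma>0$. We construct indistinguishable laws for independent *records*, and then write the records into a Markov chain.

Identify $A$ with the integers modulo $a$, and write $s=s(\gamma)$. Choose $\varepsilon>0$ with $(1+2\varepsilon)\alpha(\gamma)<\alpha$, and an integer $b>1/\varepsilon$. Put

$$L=\lceil(1+\varepsilon)\log n\rceil,\qquad d=\Big\lceil\frac{(1+\varepsilon)\log n}{6+\log s}\Big\rceil,\qquad r=\Big\lceil\frac{\varepsilon\log n}{8b}\Big\rceil,$$

$$h=\lceil\log(100a^2\alpha\log n)\rceil,\qquad k=h+L+d+2r.$$

Then

$$k+r\le\alpha\log n,\qquad c\le ra^{-h}\le ka^{-h}\le1/(100a^2).\tag{3.1}$$

The chains will have orders $k+1,\ldots,k+r$.

*The environment.* A record is a triple $(u,v,\xi)\in A^L\times A^d\times A^{2r}$, and $u$ is its *label*. Labels beginning with 0 are *blank*. A random environment $\omega$ consists of the following independent, uniformly distributed choices:

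1. for each nonblank label, whether it is *genuine* or a *decoy*;
2. for each label $u$ and each word $y$ of length less than $d$, a *favored symbol*;
3. for each $(u,v)$ and each $i\le2r$, a sign $\sigma_i=\pm1$ and a number $\theta_i\in\{0,\sqrt2\rho\}$.

The constant $\rho>0$ is specified below.

*The records.* Let $\chi(0)=1$, $\chi(1)=-1$ and $\chi=0$ elsewhere. Let $I_0=\varnothing$, and for $1\le j\le r$ let

$$I_j=\{1\le i\le r:\lceil i/j\rceil\text{ is odd}\}.$$

For $j\ge1$ we have $|I_j|\ge r/2$, and the pairs $\{i,i+j\}$, $i\in I_j$, are disjoint.

Given $\omega$, a record of *type* $j\in\{0,\ldots,r\}$ has a uniform label $u$, and the rest is drawn as follows.

- If $u$ is blank, $(v,\xi)$ is uniform.
- If $u$ is a decoy, $v$ is generated symbol by symbol. After the initial segment $y$, the favored symbol has probability $1-(a-1)\gamma$ and every other symbol has probability $\gamma$. Then $\xi$ is uniform.
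- If $u$ is genuine, $v$ is uniform and $\xi$ is made of independent pieces. For $i\in I_j$, the pair $(\xi_i,\xi_{i+j})$ has the law (3.2) below. Each unpaired $\xi_i$ has law $a^{-1}(1+\rho\sigma_i\chi)$.

The law of a pair is

$$\pi(x,y)=a^{-2}\big(1+\theta_i\sigma_i\chi(x)+\theta_i\sigma_{i+j}\chi(y)+\rho^2\sigma_i\sigma_{i+j}\chi(x)\chi(y)\big).\tag{3.2}$$

Take $\rho$ so small that all one-symbol marginal and conditional probabilities of these pieces lie between $\max(\gamma,1/(2a))$ and $2/a$.

*The chains.* The *marker* is the word $10^{h-1}$. Two of its occurrences cannot overlap. Generate a sequence by the following rule. Whenever a marker is completed, discard any record in use, draw a new record of type $j$, and emit its $k-h$ coordinates one at a time. The coordinates of $u$ and $v$ are emitted unchanged. A coordinate $\xi_i$ that is due at time $t$ is emitted as

$$x_t=x_{t-k}+\xi_i.$$

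When no record is in use, emit independent uniform symbols.

The last $k$ symbols show whether a record is in use, the position reached in it, and the emitted part of $uv$. The law of $x_t$ can depend further only on $x_{t-k}$ and, for the second member of a pair, on the first member $x_{t-j}-x_{t-j-k}$. Hence the rule defines a Markov chain of order at most $k+j$, with all transition probabilities at least $\gamma$. Let $Q_j^\omega$ be its stationary law.

**PROPOSITION 3.** *Let $P_j$ be the law of $2n$ records of type $j$, drawn independently given $\omega$, averaged over $\omega$. Then $\max_{1\le j\le r}\|P_j-P_0\|_{\rm TV}\to0$.*

**PROPOSITION 4.** *For $1\le j\le r$ and every $\omega$, the chain of $(k+j)$-blocks of $Q_j^\omega$ has mixing time at most $Ck$. If at least one fifth of the labels are genuine, then $Q_j^\omega$ has order exactly $k+j$ and gap at least $c$.*

These imply the theorem. Start the rule from a past consisting of ones, run it for $2n$ steps, and keep the last $n$ symbols. This uses at most $2n$ records, through a randomized map that depends on neither $j$ nor $\omega$. By the mixing bound, the law of the result is within $o(1)$ of $Q_j^\omega$, uniformly. By Proposition 3, the averages $E_\omega Q_j^\omega$ on $A^n$ are therefore all within $o(1)$ of a single law.

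No sample belongs to more than $2D_n+1$ of the events $\{|\tilde k-k-j|\le D_n\}$. So for some $1\le j\le r$,

$$E_\omega Q_j^\omega\big(|\tilde k-k-j|\le D_n\big)\le(2D_n+1)/r+o(1)\to0.$$

The proportion of genuine labels tends in probability to $(a-1)/(2a)\ge1/4$. Thus we can choose an $\omega$ that satisfies the hypothesis of Proposition 4 and still gives probability $o(1)$.

### 3.1. *Proof of Proposition 3.*

The labels have the same law for all $j$. Some label occurs more than $b$ times with probability at most $(2n)^{b+1}a^{-Lb}$, which tends to zero. Condition on labels for which this does not happen. The groups of records with different labels are then independent, and the blank groups have the same law for all $j$.

Consider a nonblank group of $p\le b$ records. With respect to the uniform distribution, its $v$ and $\xi$ coordinates have density $(f+f_j)/2$. Here $f$ and $f_j$ are the averaged densities for a decoy and for a genuine label, respectively. Note that $0\le f_j\le2^{2rb}$. Let $W$ be the event that some four of the $v$'s coincide. Its uniform probability is at most $b^4a^{-3d}$.

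**LEMMA 3.** *Outside $W$, $f_j=f_0$.*

PROOF. Both densities factor over the distinct values of $v$ and over the pieces of type $j$. Under type 0, the pair $(\xi_i,\xi_{i+j})$ has law (3.2) with $\theta_i$ replaced by $\rho$. Outside $W$, the factor for a pair is the mean of a polynomial of degree at most 3 in

$$\theta_i\sigma_i,\qquad\theta_i\sigma_{i+j},\qquad\rho^2\sigma_i\sigma_{i+j}.$$

The only nonconstant monomials of such degree that survive averaging over the signs are the three squares and the product of all three. Their means involve $\theta_i$ only through $E\theta_i^2$, which equals $\rho^2$. □

**LEMMA 4.** *On $W$, $f\ge c(a^3s)^d$.*

PROOF. View the $v$'s as paths in the tree of words. The favored symbols are independent, so $f$ is a product over the nodes of depth less than $d$ that the paths visit.

Let $q=(1-(a-1)\gamma,\gamma,\ldots,\gamma)$. If $p'$ paths reach a node and all continue with the same symbol, its factor is

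$$\psi(p')=a^{-1}\sum_x(aq(x))^{p'}.$$

The function $\psi$ is convex and $\psi(0)=\psi(1)=1$, so it is nondecreasing on $[1,\infty)$. Also $\psi(4)=a^3s$. The paths split at fewer than $b$ nodes, and each of these contributes at least $(a\gamma)^b$. On $W$, at least $d-b$ of the other nodes have $p'\ge4$. Hence $f\ge(a\gamma)^{b^2}(a^3s)^{d-b}$. □

By the two lemmas, the $\chi^2$-divergence of the type $j$ law of the group from its type 0 law is

$$\int_W\frac{(f_j-f_0)^2}{2(f+f_0)}\le C\,2^{4rb}(a^6s)^{-d}\le Cn^{\varepsilon/2}n^{-1-\varepsilon}.$$

Relative entropy is at most the $\chi^2$-divergence, and it adds over the groups, of which there are at most $2n$. Pinsker's inequality finishes the proof. □

### 3.2. *Proof of Proposition 4.*

Call the chain *idle* if no record is in use, or if the first coordinate of the record in use has been emitted and is 0. An idle chain emits independent uniform symbols, and stays idle, until the next marker is completed.

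From any past at time 0, the chain is idle at time $k+1$ with probability at least $1/(2a)$. To see this, let $T\ge1$ be the first time a marker is completed.

- If $T>k$, the chain is idle at time $k$. With probability $1/a$ it then emits 1 and stays idle.
- If $T\le k$, it emits 0 at time $T+1$ with probability $1/a$. It then completes no marker up to time $k+1$ with conditional probability at least $1-ka^{-h}$.

From an idle state, each word of length $k+j$ that begins with 1 and contains no marker comes next with probability $a^{-k-j}$. By (3.1), these words make up a proportion at least $1/(2a)$ of $A^{k+j}$. So, after $2k+j+1$ steps, the laws of the last block from all starting states have a common part of mass at least $1/(4a^2)$. This proves the mixing bound. It also follows that the stationary chain is idle with probability at least $1/(2a)$.

Now suppose that at least one fifth of the labels are genuine, and write $Q=Q_j^\omega$. Define an auxiliary law $P^*$ on words $x_0^{k+2r}$ as follows. Let $x_0=1$, let $x_1^{2r}$ be uniform, and let $x_{2r+1}^{2r+h}$ be the marker. Then emit in full a record conditioned to have a genuine label, ignoring further markers. In particular,

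$$x_{k+i}=x_i+\xi_i,\qquad1\le i\le2r.$$

Call an initial segment *clean* if it contains no marker but the planted one. By considering the event that the stationary chain is idle at time $-1$, we get

$$Q(x_0^t)\ge ca^{-h}P^*(x_0^t)\qquad\text{for clean }x_0^t.\tag{3.3}$$

Under $P^*$, the word $x_{k+1}^{k+2r}$ is uniform given the record. So the law of the last $k-h$ symbols is at most five times the uniform law. Hence the whole word is unclean with probability at most $6ka^{-h}\le1/(8a)$.

Fix $i\in I_j$ and let $t=k+i+j$. Group the words $x_0^{t-1}$ of positive $P^*$-probability into families of $a$ words that differ only in $x_i$. Changing $x_i$ changes $\xi_i$ and no other emitted coordinate, and the partner $\xi_{i+j}$ has not yet been emitted. So probabilities within a family differ by a factor of at most 4. The families that contain an unclean word therefore have total probability at most $1/2$.

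In any other family, consider the two members with $\xi_i=0$ and $\xi_i=1$. By (3.2), their conditional probabilities of $\xi_{i+j}=0$, that is, of $x_t=x_{i+j}$, differ by

$$\frac1a\left|\frac{\theta_i+\rho^2\sigma_i}{1+\theta_i\sigma_i}-\frac{\theta_i-\rho^2\sigma_i}{1-\theta_i\sigma_i}\right|=\frac{2|\rho^2-\theta_i^2|}{a(1-\theta_i^2)}\ge\frac{2\rho^2}a.\tag{3.4}$$

Their contexts $x_i^{t-1}$ have length $k+j$ and differ only in the first symbol. Thus the order is exactly $k+j$, and

$$g(Q)=\sum_{y\in A^{k+j}}Q(y)\,D\big(Q(\cdot|y)\,\big\|\,Q(\cdot|y_2^{k+j})\big).\tag{3.5}$$

By (3.4) and Pinsker's inequality, the divergence is at least $c$ for one of the two contexts. The corresponding member carries at least $1/(4a)$ of the $P^*$-probability of its family. By (3.3), the contexts obtained from this $i$ contribute at least $ca^{-h}$ to (3.5).

Different values of $i$ give different contexts, because the marker is in a different place. Hence $g(Q)\ge c|I_j|a^{-h}$, which is bounded away from zero by (3.1). □

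## 4. Proof of the Bayesian theorem.

Let $\Lambda$ be the uniform i.i.d. law. For $t>j$, let $\nu_j(t)$ be the number of times $t'\in(j,t)$ with $x_{t'-j}^{t'-1}=x_{t-j}^{t-1}$, and let $\nu_j(t,x)$ count those with $x_{t'}=x$. Both counts are 0 for $t\le j$. The sequential form of the mixture is

$${\rm KT}_j(x|x_1^{t-1})=\frac{\nu_j(t,x)+1/2}{\nu_j(t)+a/2}.\tag{4.1}$$

This prediction is uniform if $\nu_j(t)=0$. If $\nu_j(t)=1$, it gives probability $3/(a+2)$ to the symbol that followed the earlier occurrence.

As observed in [4], ${\rm KT}_k$ therefore agrees with $\Lambda$ on sequences with no repeated $k$-block. These have $\Lambda$-probability at least $1-n^2a^{-k}$, which proves (b).

For (a) and (c) we use the standard identity

$$E\prod_{t=1}^n\frac{F_t}{E(F_t|X_1^{t-1})}=1,\tag{4.2}$$

valid whenever each $F_t$ is a positive function of $X_1^t$. Call the following $k+1$ processes the *rivals* of ${\rm KT}_k$: the ${\rm KT}_j$ with $j<k$, and the mixture $\sum_{j>k}p_j{\rm KT}_j/\sum_{j>k}p_j$.

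**PROPOSITION 5.** *Under the assumptions of (a), the following holds with ${\rm KT}_k$-probability tending to 1. For each rival $R$ there are at least $ck$ times $t\le n$ at which*

$$\sum_x\sqrt{R(x|X_1^{t-1})\,{\rm KT}_k(x|X_1^{t-1})}\le1-c.\tag{4.3}$$

This implies (a). If $\hat k_{\rm KT}\ne k$, then $R(X_1^n)\ge p_k{\rm KT}_k(X_1^n)$ for some rival $R$. Apply (4.2) under ${\rm KT}_k$, with $F_t^2=R(X_t|X_1^{t-1})/{\rm KT}_k(X_t|X_1^{t-1})$. The conditional mean of $F_t$ is the left side of (4.3), which never exceeds 1. Markov's inequality then bounds the error probability by

$$o(1)+(k+1)p_k^{-1/2}(1-c)^{ck}\to0.$$

### 4.1. *Proof of Proposition 5.*

Choose $0<\zeta<0.01$ so that $n\ge n_1=\lceil a^{(1/2+\zeta)k}\rceil$. Put $n_0=\lceil a^{0.45k}\rceil$ and $J=\lceil0.8k\rceil$.

**LEMMA 5.** *For some constant $0<\lambda<1$, the following hold with $\Lambda$-probability at least $1-a^{-\lambda k}$.*

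(i) *No $k$-block is repeated in $x_1^{n_0}$.*

(ii) *No $J$-block occurs three times in $x_1^{n_1}$.*

(iii) *At least $k$ times $t\le n_1$ have $\nu_k(t)=1$.*

(iv) *For each $k/5<j<J$, at least $k$ times $t\le n_0$ have $\nu_j(t)=1$.*

(v) *For $j\le k/5$ and $n_0<t\le n_1$, the prediction (4.1) is within $1/k$ of uniform.*

PROOF. Two $j$-blocks agree with probability $a^{-j}$, even if they overlap. So (i) fails with probability at most $n_0^2a^{-k}$, and (ii) with probability at most $n_1Ja^{-J}+n_1^3a^{-2J}$.

For (iii) and (iv), take the first $q=\lceil a^{(1+\zeta)j/2}\rceil$ disjoint $j$-blocks. They end before time $n_1$ if $j=k$, and before time $n_0$ if $j<J$. The number of equal pairs has mean $\mu=\binom q2a^{-j}$ and, by pairwise independence, variance at most $\mu$. Except with probability $4/\mu+q^3a^{-2j}$, there are at least $\mu/2\ge k$ equal pairs and no equal triple. Each distinct repeated word gives a time with $\nu_j(t)=1$.

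For (v), changing one symbol changes the number of occurrences of a word of length at most $k/5+1$ by at most $k$. By (A.1), the count up to time $t$ is within $k^2\sqrt t$ of its mean, except with probability $2e^{-2k^2}$. The mean is at least $(t-k)a^{-k/5-1}$, so the relative error is exponentially small in $k$ for $t\ge n_0-1$. There are only $a^{O(k)}$ choices of word and time. □

We transfer these properties to ${\rm KT}_k$ by stopping early. Call $t$ a *repeat time* if $\nu_k(t)\ge1$. Let $K=\lfloor\lambda k/2\rfloor$, and let $T$ be the smaller of $n_1$ and the $K$th repeat time. By (4.1),

$${\rm KT}_k(x_1^T)\le a^K\Lambda(x_1^T).$$

Hence, with ${\rm KT}_k$-probability at least $1-a^{-\lambda k/2}$, the word $x_1^T$ has an extension satisfying (i)–(v). In that case there are $K$ repeat times up to $T$. All of them exceed $n_0$ and have $\nu_k(t)=1$.

Call a repeat time $t$ *initial* if $\nu_{k+1}(t)=0$. If $t$ is not initial, then $t-1$ is a repeat time at which the earlier successor was copied. When $\nu_k=1$, copying has conditional probability $3/(a+2)\le3/4$. By comparison with a binomial variable, at least $K/5$ of the $K$ repeat times are initial, with probability tending to 1.

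It remains to find, for each rival, $K/5$ times at which one of the two predictions is uniform or nearly so, while the other is based on exactly one earlier occurrence. At such times (4.3) holds. There are four cases.

1. For the mixture of orders above $k$, use the initial times. There every component predicts uniformly, while $\nu_k=1$.
2. For $j\le k/5$, use the repeat times and (v).
3. For $k/5<j<J$, use the times in (iv). There $\nu_k=0$, by (i).
4. For $J\le j<k$, let $t$ be initial, let $t'$ be the earlier time with the same $k$-context, and put $t^*=t-(k-j)$. The $j$-context at $t^*$ also occurs at $t'-(k-j)$, and by (ii) at no other earlier time. So $\nu_j(t^*)=1$. An earlier occurrence of the $k$-context at $t^*$ would have to be at that same time. It would give $x_{t-k-1}=x_{t'-k-1}$, contradicting $\nu_{k+1}(t)=0$. Thus $\nu_k(t^*)=0$. □

### 4.2. *Proof of part (c).*

We may assume $\alpha<2$. Let $k=\lfloor\alpha\log n\rfloor$, and let $Q$ be the stationary chain $X_t=X_{t-k}+\xi_t$, where the $\xi_t$ are independent with law $a^{-1}(1+\eta\chi)$. Here $\chi$ is as in Section 3, and $\eta>0$ is a small constant.

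This process interleaves $k$ independent first-order chains. It has order $k$, a gap not depending on $k$, and mixing time $O(k\log k)$, so it belongs to $\mathscr C_n(\gamma,\alpha)$. All its conditional probabilities lie between $(1-\eta)/a$ and $(1+\eta)/a$. Put

$$q_\pm=((1\pm\eta)/a)^k=n^{-\alpha+O(\eta)}.$$

Let $N_1$ and $N_2$ count the times $t\le n$ with $\nu_k(t)=1$ and with $\nu_k(t)\ge2$, respectively. The statements about the sample that follow hold with probability tending to 1, provided $\eta$ is small enough.

Since $E(N_1+N_2)\le n^2q_+=o(n)$, the first half of the sample contains at least $n/4$ distinct $k$-blocks. Each of the successive disjoint $k$-blocks of the second half equals one of these with conditional probability at least $nq_-/4$. Hence $N_1+N_2\ge n^{2-\alpha-O(\eta)}$.

No two overlapping $k$-blocks agree, since $nkq_+\to0$. The expected number of triples of disjoint equal blocks is at most $n^3q_+^2=n^{3-2\alpha+O(\eta)}$. As $\alpha>1$, it follows that $N_2=o(N_1)$ and $N_1\ge n^c$.

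Apply (4.2) under $Q$, with $F_t^2=a\,{\rm KT}_k(X_t|X_1^{t-1})$. The conditional mean of $F_t$ is 1 when $\nu_k(t)=0$, and it never exceeds $1+\eta$. When $\nu_k(t)=1$, it is at most $(1+\eta)(1-c_0)\le1-c_0/2$, where $c_0>0$ depends only on $a$. Markov's inequality gives

$${\rm KT}_k(X_1^n)\le a^{-n}\exp(-n^c).$$

For $j=\lceil4\log n\rceil$, no $j$-block is repeated, so $p_j{\rm KT}_j(X_1^n)=a^{-n}n^{-o(1)}$. Thus order $j$ is preferred to order $k$. □

## APPENDIX

Suppose $F$ is a function of $m$ independent variables, and changing any one of them changes $F$ by at most $\beta$. Then, by [8],

$${\rm Prob}(|F-EF|>t)\le2\exp\big(-2t^2/(m\beta^2)\big).\tag{A.1}$$

Suppose $\{N(z)\}$ is multinomial and $F=\sum_zf_z(N(z))$, where each $f_z$ is nondecreasing with values in $[0,1]$. The summands are negatively associated, so the Chernoff bounds for independent summands apply [5]:

$${\rm Prob}(F\le EF/2)\le e^{-EF/8},\qquad{\rm Prob}(F\ge2\mu)\le e^{-\mu/3}\quad\text{for }\mu\ge EF.\tag{A.2}$$

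Finally, if $N$ is binomial with parameters $m\ge8$ and $p$, then

$$\begin{aligned}&{\rm Prob}(N\ge4)\le(mp)^4,\\&{\rm Prob}(N\ge4)\ge c(mp)^4&&\text{if }mp\le1,\\&E\lfloor N/4\rfloor\ge cmp&&\text{if }mp\ge1.\end{aligned}\tag{A.3}$$

The first line is a union bound, and the second follows from the formula for ${\rm Prob}(N=4)$. The third follows from the second by monotonicity when $mp\le6$, and from $\lfloor N/4\rfloor\ge(N-3)/4$ otherwise.
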